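# Online total stretch of nearly equal jobs on identical parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online non-preemptive minimization of total stretch on $m\ge2$ identical machines, with processing times in $[1,\Delta]$. Srivastav and Trystram state that the Shortest Processing Time rule (SPT) is $(\Delta-\frac1\Delta+\frac32-\frac1{2m})$-competitive. Since SPT is optimal for $\Delta=1$, the constant $\frac32-\frac1{2m}$ looks like a loss in the analysis. We show that it is unavoidable. For every $\Delta>1$, every randomized algorithm has competitive ratio at least $\frac32-\frac1{2m}$, and every deterministic algorithm has ratio at least $\frac32-\frac1{2m}+\frac1{2m^2}$. Hence no deterministic algorithm, SPT included, meets the stated bound when $\Delta$ is slightly above 1. Conversely, for each $m$ and all $\Delta$ close enough to 1, we give a deterministic algorithm with ratio $\frac32+\frac3{2m}+O_m(\Delta-1)$. The best ratio therefore jumps from 1 at $\Delta=1$ to $\frac32\pm O(\frac1m)$ in the limit $\Delta\downarrow1$. The same bounds hold for total flow time.

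## 1 Introduction

Jobs arrive over time and must run without interruption on $m$ identical machines. Job $J_j$ has a release date $r_j$ and a processing time, or size, $p_j\in[1,\Delta]$. If it completes at time $C_j$, its flow time is $F_j=C_j-r_j$ and its stretch [1] is $s_j=F_j/p_j$. Minimizing total stretch is the problem $Pm|r_j|\sum s_j$.

For the online version, Srivastav and Trystram [2, Theorem 2] state that SPT has competitive ratio at most

$$\Delta-\frac1\Delta+\frac32-\frac1{2m}.\tag{1}$$

The term $\Delta-\frac1\Delta$ pays for long jobs that block short ones, and it vanishes at $\Delta=1$. SPT is then optimal, because its $k$-th start is as early as possible for every $k$. One would therefore expect (1) to be improvable to a bound that tends to 1 with $\Delta$. We show that no online algorithm admits such a bound, and we locate the true limit within $2/m$.

### 1.1 Related works

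With preemption, total stretch admits constant competitive ratios [3]. Without it, total flow time is hard to approximate within a power of the number $n$ of jobs [4, 5]. Geng et al. [6] showed that its randomized competitive ratio is $\Theta(\sqrt{n/m})$ when $n$ is known. These lower bounds use jobs of very different sizes.

For bounded $\Delta$, Bunde [7] proved that SPT has the optimal deterministic ratio $\frac{\Delta+1}2$ for total flow time on one machine. Tao and Liu [8] proved the ratio $\Delta+\frac32-\frac1{2m}$ for weighted flow time on $m$ machines, which includes stretch. As $\Delta\downarrow1$, their bound tends to $\frac52-\frac1{2m}$. Bound (1) was proposed as a sharpening of it. We know of no earlier lower bound for these objectives without preemption, in the stretch or unweighted case, that stays away from 1 as $\Delta\downarrow1$.

Several of our tools are borrowed. Forcing idle time and then appending a stream of small jobs is a standard device, used for instance in [5]. The virtual machine of speed $m$ appears in [2, 9], and mean busy times appear in [9, 10]. Our algorithm also uses a theorem of Hall on abelian groups [11], a steering rule in the style of Blackwell [12], and the zero-one principle of sorting networks [13].

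### 1.2 Contributions

For every $m\ge2$ we prove the following, for total stretch and for total flow time.

- For every $\Delta>1$, randomized algorithms have ratio at least $\frac32-\frac1{2m}$ (Theorem 1). This is exactly the limit of (1) as $\Delta\downarrow1$.
- For every $\Delta>1$, deterministic algorithms have ratio at least $\frac32-\frac1{2m}+\frac1{2m^2}$ (Theorem 2). Thus Theorem 2 of [2] is false for $\Delta$ slightly above 1, and no other deterministic algorithm repairs it.
- If $\Delta-1$ is small enough in terms of $m$, a deterministic algorithm achieves $\frac32+\frac3{2m}+O_m(\Delta-1)$ (Theorem 3).

The lower bounds use only two sizes. Over a long busy period, tiny differences in size let an offline schedule move the finishing times of its machines wherever it needs them. An online algorithm must choose its own finishing times before it learns which are needed. Our algorithm responds by keeping its machines evenly staggered.

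Section 2 fixes notation, Section 3 proves the lower bounds, and Section 4 gives the algorithm. Section 5 concludes. Two longer proofs are in the appendices.

## 2 Preliminaries

An online algorithm knows $m$ and the range $[1,\Delta]$, and it learns $p_j$ at time $r_j$. It may leave machines idle. It is $c$-competitive if, on every fixed instance, its expected cost is at most $c$ times the optimal non-preemptive cost. SPT starts a shortest waiting job whenever a machine is free.

Constants in $O(\cdot)$ depend only on $m$, and $\|\cdot\|$ is the Euclidean norm. We write $\{y\}$ for the fractional part of $y$. For every real $y$,

$$\sum_{k=0}^{m-1}\Big\{y-\frac km\Big\}\ge\frac{m-1}2.\tag{2}$$

## 3 Lower bounds for $Pm|r_j|\sum s_j$

Fix $\Delta>1$ and a $c$-competitive algorithm $\mathcal A$. Let $\delta=1/M\le\Delta-1$, where $M$ is a large integer. We use *unit* jobs of size 1 and *long* jobs of size $1+\delta$.

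### 3.1 Closed instances

The *backlog* $B(t)$ is the work that $\mathcal A$ has left at time $t$ on jobs released strictly before $t$. It does not depend on later releases.

**Definition 1.** An instance is *closed at time $T$* if all its jobs are released before $T$ and some schedule completes them by $T$. Let $v$ be the supremum of $\mathbb E B(T)$ over all $T$ and all instances of unit and long jobs that are closed at $T$.

**Lemma 1.** For either objective, $c\ge(1+v/m)/(1+\delta)^2$. In particular, $v$ is finite.

*Proof.* Take an instance closed at $T$, and add $m$ unit jobs at each of the times $T,\dots,T+N-1$. The optimal cost is at most $mN$ plus a term independent of $N$. For $0\le i<N$ and $0<u<1$ we have $B(T+i+u)\ge B(T)+m(1-u)$. Hence

$$\sum_jp_jF_j=\int B(t)\,dt+\frac12\sum_jp_j^2\ge N\big(B(T)+m\big).$$

Both $s_j$ and $F_j$ are at least $p_jF_j/(1+\delta)^2$. Take expectations and let $N\to\infty$. ∎

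A *block* consists of $mM$ unit jobs and $mM$ long jobs, released together. Its total size is $mL$, where $L=2M+1$.

**Observation 1.** If $u_1,\dots,u_m\in[-1,1]$ sum to zero, a block can be split into $m$ parts such that part $i$ has size at most $L+u_i+\delta$.

Indeed, round the numbers $Mu_i$ up or down to integers $n_i$ with sum zero. Give part $i$ exactly $M+n_i$ long jobs and $M-n_i$ unit jobs.

Now fix an instance closed at $T$ with $\mathbb EB(T)\ge v-\delta$. Shift time so that $T=-L$. For $0\le k<m$, form $\mathcal I_k$ by adding a block at time $-L$ and $k$ unit jobs at time $-1$.

**Lemma 2.** If $u_1,\dots,u_m\in[-\frac1m,\frac1m]$ sum to zero, then $\mathcal I_k$ has a schedule in which machine $i$ finishes by $\frac km+u_i+\delta$.

*Proof.* Finish the original instance by time $-L$. Split the block using the numbers $\frac km+u_i-1$ for $i\le k$, and $\frac km+u_i$ for $i>k$. They lie in $[-1,1]$ and sum to zero. Each of the first $k$ machines then takes one extra unit job. ∎

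### 3.2 Randomized algorithms

Run $\mathcal A$ on all the $\mathcal I_k$ with the same random bits. In the run on $\mathcal I_k$, let $B_k$ be the backlog at time $k/m$. Let $\rho_{ik}$ be the time that machine $i$ then still needs for jobs it started before $k/m$.

**Lemma 3.** We have $\mathbb EB_k=v+O(\delta)$. Moreover, there are random variables $\varphi_1,\dots,\varphi_m$ and $\xi\ge0$, with $\mathbb E\xi=O(\delta)$, such that

$$\rho_{ik}=\{\varphi_i-k/m\}+n_{ik}-\xi_{ik},$$

where each $n_{ik}$ is a nonnegative integer and $0\le\xi_{ik}\le\xi$.

*Proof.* Let $D_k$ be the total idle time during $[-L,k/m]$ in the run on $\mathcal I_k$. The added work equals the capacity of this interval, so $B_k=B(-L)+D_k$. By Lemma 2, $\mathcal I_k$ is closed at $k/m+\delta$, so $\mathbb EB_k\le v+m\delta$. This proves the first claim and gives $\mathbb ED_k\le(m+1)\delta$. Put $\xi=2\delta+\sum_kD_k$.

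All runs agree before time $-1$. Let $z_i$ be the time that machine $i$ still needs at time $-1$ for jobs started earlier. In $[-1,k/m)$ this machine starts at most two jobs and idles for at most $D_k$. Thus $\rho_{ik}$ equals $z_i-k/m$, plus an integer, plus a number in $[0,\xi]$. Take $\varphi_i=z_i+\xi$. The integer $n_{ik}$ is nonnegative because $\rho_{ik}+\xi_{ik}\ge0$. ∎

Let $\omega$ count the jobs of $\mathcal I_k$ not started before $k/m$, summed over all $k$. Lemma 3 and (2) give

$$\sum_kB_k\ge\frac{m(m-1)}2-m^2\xi+\sum_{i,k}n_{ik}+\omega.\tag{3}$$

**Theorem 1.** Let $m\ge2$ and $\Delta>1$. Every randomized online algorithm has competitive ratio at least $\frac32-\frac1{2m}$, for total stretch and for total flow time.

*Proof.* Taking expectations in (3) gives $v\ge\frac{m-1}2-O(\delta)$. Apply Lemma 1 and let $\delta\to0$. ∎

### 3.3 Deterministic algorithms

Let $\mathcal A$ be deterministic and fix $0<\beta<\frac1{2m}$. We show that, for all sufficiently small $\delta$, the assumption

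$$v\le\frac{m-1}2+\beta\tag{4}$$

is contradictory. The first step is that (4) forces the machines to be almost evenly staggered.

**Lemma 4.** Assume (4), with $\delta$ small. There are an index $k$ and numbers $e,e'\ge0$, with $(2m-1)e+e'\le2\beta+O(\delta)$, such that the following holds. All jobs of $\mathcal I_k$ start before $k/m$, and the machines can be numbered $0,\dots,m-1$ so that the times $\rho_i=\rho_{ik}$ satisfy

$$\rho_0=e+O(\delta),\qquad\sum_{i\ge1}\rho_i=v-e+O(\delta),$$

$$\frac1m-O(\delta)\le\rho_i\le1-\frac1m+e'+O(\delta)\quad\text{for }i\ge1.$$

*Proof.* By (3) and (4), $\sum n_{ik}+\omega\le m\beta+O(\delta)<1$, so these integers all vanish. Therefore $\sum_i\{\varphi_i-k/m\}=v+O(\delta)$ for every $k$.

When $k$ increases by one, this sum changes by the integer
$$\#\{i:\{\varphi_i\}\in[\tfrac km,\tfrac{k+1}m)\}-1,$$
which must be zero. So the numbers $\{\varphi_i\}$ are $\frac lm+e_l$ for $0\le l<m$, where $0\le e_l<\frac1m$ and $\sum_le_l\le\beta+O(\delta)$.

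With indices modulo $m$, the average over $k$ of $(2m-1)e_k+e_{k-1}$ is $2\sum_le_l$. Choose $k$ where it is at most this average, and put $e=e_k$ and $e'=e_{k-1}$. After renumbering, $\rho_i=\frac im+e_{k+i}+O(\delta)$. ∎

Move the origin of time to $k/m$. Put

$$\kappa=\frac{1/m-2\beta}{2m},\qquad h=e+\kappa,\qquad g=(m-1)h,\qquad P=1+\delta-\frac\delta m.$$

Here $\kappa>0$ does not depend on $\delta$. For small $\delta$, Lemma 4 gives

$$e+e'+2g\le\frac1m-\kappa.\tag{5}$$

In particular $h\le g<\frac1{2m}$, and $h<\rho_i<1-g$ for $i\ge1$.

We extend $\mathcal I_k$ by *rounds* $n=0,1,\dots,mM$. Round $n$ releases one unit job at time $nP-g$ and $m-1$ long jobs at time $nP+h$. An offline schedule can either make the unit jobs wait or run them almost at once. Each option bounds the backlog of $\mathcal A$.

**Lemma 5.** For $0\le n\le mM$:

(a) if the input stops after round $n$, then $B((n+1)P+h)\le v+2m\delta$;

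(b) $B(nP+h)\le v+1-mh+(m-1)n\delta/m+2m\delta$.

*Proof.* (a) By Lemma 2, $\mathcal I_k$ can be finished by time $\delta$. From time $h+\delta$ on, let every machine run one job of each round without idling, and give the unit job of round $l$ to machine $l\bmod m$. After $l$ rounds, every load is within $\delta$ of $lP$. So release dates are respected, and the instance is closed at $(n+1)P+h+2\delta$.

(b) Put $t=nP+h$. Schedule $\mathcal I_k$ by Lemma 2 with the offsets $(-g,h,\dots,h)$. Run the later unit jobs on machine 0 and the long jobs on the other machines. Machine $i$ finishes the jobs released before $t$ by time $t+\delta+f_i$, where $f_0=1-mh$ and $f_i=n\delta/m$ for $i\ge1$.

All $f_i$ lie in $[0,1]$. Let $\bar f$ be their mean. Replace the jobs released from $t$ on by one block at time $t$, which leaves $B(t)$ unchanged. By Observation 1 with $u_i=\bar f-f_i$, the new instance is closed at $t+L+\bar f+2\delta$. Its backlog then is at least $B(t)-m\bar f-2m\delta$ and at most $v$. ∎

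**Lemma 6.** For $0\le n\le mM$, all jobs released before round $n$ start before $nP-g$. On each machine $i\ge1$, one of them ends at time $nP+\rho_i+n\delta/m$ or later.

*Proof.* The jobs of $\mathcal I_k$ start by time $\max_i\rho_i-1<-g$, so the rounds do not affect them. This proves the case $n=0$.

Assume the claim for $n$. If the unit job of round $n$ has not started before $nP+h$, then

$$B(nP+h)\ge1+\sum_{i\ge1}\Big(\rho_i+\frac{n\delta}m-h\Big).$$

This exceeds the bound of Lemma 5(b) by $h-e-O(\delta)=\kappa-O(\delta)>0$. So the unit job starts before $nP+h$, necessarily on machine 0. It occupies that machine until at least $nP+1-g$.

For $i\ge1$, let $nP+b_i$ be the first time at which machine $i$ starts a job of round $n$, with $b_i=1-g$ if it starts none before $nP+1-g$. Then $b_i\ge\rho_i$, and $b_i$ does not depend on later rounds. Each of these machines starts at most one job of round $n$ before $nP+1-g$. Hence, if the input stops after round $n$,

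$$B((n+1)P+h)\ge\sum_{i\ge1}(b_i-h).$$

Lemmas 4 and 5(a) now give $\sum_{i\ge1}(b_i-\rho_i)\le e+g+O(\delta)$. By (5),

$$b_i\le1-\frac1m+e'+e+g+O(\delta)<1-g.$$

So every machine $i\ge1$ does start a long job at time $nP+b_i<(n+1)P-g$. By the induction hypothesis, $b_i\ge\rho_i+n\delta/m$. Since $1+\delta=P+\delta/m$, the claim holds for $n+1$. ∎

**Theorem 2.** Let $m\ge2$ and $\Delta>1$. Every deterministic online algorithm has competitive ratio at least $\frac32-\frac1{2m}+\frac1{2m^2}$, for total stretch and for total flow time.

*Proof.* Under (4), Lemma 6 with $n=mM$ yields a job of size greater than $1+\rho_1+g>1+\delta$, which is impossible. So $v>\frac{m-1}2+\beta$ for all small $\delta$. Apply Lemma 1, let $\delta\to0$, and then let $\beta\to\frac1{2m}$. ∎

**Corollary 1.** If $m\ge2$ and $1<\Delta\le1+\frac1{4m^2}$, no deterministic online algorithm achieves the ratio (1).

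This follows from $\Delta-\frac1\Delta<2(\Delta-1)$.

A small example shows where the argument of [2] breaks. Release one unit job and $m-1$ long jobs at each time $nP$, for $0\le n<mM$. SPT always puts the unit job on the same machine and starts the long jobs at time $n(1+\delta)$. The last long jobs have flow time about 2, whereas the first of them has flow time about $2/m$ on a machine of speed $m$. The proof of [2, Lemma 5] bounds this difference by $(1-\frac1m)p_j$.

As in Lemma 5(a), this instance is closed at $mMP+2\delta$, when SPT has backlog $(m-1)(1-2\delta)$. By Lemma 1, SPT is no better than $(2-\frac1m)$-competitive. Approaching $\frac32$ for large $m$ therefore needs another algorithm.

## 4 An algorithm for $Pm|r_j|\sum s_j$

Put $\varepsilon=\Delta-1>0$, and assume that $\varepsilon$ is small enough in terms of $m$. We run the jobs on a virtual machine of speed $m$ and deal them in cyclic order to the real machines. This staggers the real machines as long as their loads stay balanced. Imbalance can be removed by pausing, but repeated pauses would build an unbounded backlog. We therefore also correct it through the choice of jobs.

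### 4.1 Pools

**Definition 2.** A *profile* is an $m$-periodic integer sequence $(q_k)$ such that $q_k\ge q_{k-1}-1$ and $q_1+\dots+q_m=m(m-1)/2$.

The inequalities $q_{k-i}\le q_k+i$ and $q_{k+i}\ge q_k-i$ imply $0\le q_k\le m-1$. So the number $K$ of profiles depends only on $m$.

A *pool* with profile $q$ works in steps. At step $k$ it is filled up to $q_k+1$ jobs, and then one job is removed. Indices of vectors in $\mathbb R^m$ are read modulo $m$.

**Lemma 7.** Let $q$ be a profile and let $w\in\mathbb R^m$ have sum zero. There are ranks $h_k$ with the following property. If step $k$ removes the $h_k$-th longest job of the pool, of size $y_k$, then over any interval of steps

$$\sum_kw_k(y_k-1)\ge-(3m+1)\|w\|_\infty\,\varepsilon,$$

whatever jobs the pool initially holds or later receives.

The proof is in Appendix A.

One *spare* job, kept beside the pool, turns this bounded loss into a gain. Let $p_k$ be the size of the job chosen at step $k$. The *variation* of an interval of steps is $\sum|p_{k+1}-p_k|$, summed over consecutive steps inside it.

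**Lemma 8.** There is $\lambda>0$, depending only on $m$, such that the following holds. For every profile and every unit vector $w$ of sum zero, there is an online rule using the pool and one spare job that guarantees, over any interval of steps,

$$\sum_kw_k(p_k-1)\ge\lambda\cdot(\text{variation})-O(\varepsilon).$$

*Proof.* The entries of $w$ span an interval of length at least $m^{-1/2}$. Let $\pi$ be the midpoint of the largest gap between them. Then $|w_i-\pi|\ge3\mu$ for all $i$, where $\mu=m^{-3/2}/6$. Put $H=\{i:w_i>\pi\}$. Define $u_i=\mu/|H|$ for $i\in H$, and $u_i=-\mu/(m-|H|)$ otherwise.

Run the pool by Lemma 7 with weights $w-u$. At step $k$, compare the removed job, of size $y_k$, with the spare, of size $\sigma_{k-1}$. Choose the longer one if $k\in H$ modulo $m$, and the shorter one otherwise. The other job becomes the spare. Call the step an *exchange* if the old spare is chosen, and put $d_k=|y_k-\sigma_{k-1}|$. We have

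$$\begin{aligned}\sum w_k(p_k-1)={}&\sum(w_k-u_k)(y_k-1)+\pi\sum(p_k-y_k)\\&+\sum(w_k-\pi)(p_k-y_k)+\sum u_k(y_k-\sigma_{k-1})+\sum u_k(\sigma_{k-1}-1).\end{aligned}$$

We bound the five sums in order.

1. The first is at least $-O(\varepsilon)$ by Lemma 7.
2. The second is $O(\varepsilon)$, because $p_k-y_k=\sigma_{k-1}-\sigma_k$.
3. In the third, an exchange contributes at least $3\mu d_k$, and other steps contribute zero.
4. In the fourth, an exchange contributes at least $-\mu d_k$, and any other step at least $\mu d_k/m$.
5. Sums of consecutive $u_k$ have absolute value at most $\mu$, and the spare changes only at exchanges. By summation by parts, the fifth is at least $-\mu\varepsilon-\mu\sum_{\text{exchanges}}d_k$.

The total is at least $\frac\mu m\sum d_k-O(\varepsilon)$. Finally, $|p_{k+1}-p_k|\le|p_{k+1}-\sigma_k|+|\sigma_k-p_k|\le d_{k+1}+d_k$. Take $\lambda=\mu/(2m)$. ∎

### 4.2 Intermediate schedule on a virtual machine

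**Definition 3.** The algorithm STAG has parameters $\tau$ and $\gamma$, fixed below. A step occurs whenever the virtual machine is free, is not pausing, and some released job has not been chosen. Step $k$ occurs at time $t_k$ and chooses a job $J_k$, which occupies the virtual machine for time $p_k/m$. The job is also appended to real machine $k\bmod m$, which runs its jobs in order and as early as possible.

STAG keeps a current profile $q$, a pool, a place for a spare job, and an imbalance vector $x$. Initially $q$ is arbitrary, nothing is held, and $x=0$. A released job is *waiting* until it is chosen, even if it is in the pool or is the spare. Let $W_k$ be the number of waiting jobs just before step $k$.

1. If $W_k\ge q_k+2$, the step is *regular*. Fill the spare place and the pool by drawing from the other waiting jobs. Draws take alternately a longest and a shortest such job, and the alternation continues across steps. Choose $J_k$ by Lemma 8, with the vector $w$ of rule 4.
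2. Otherwise the step is a *failure*. Choose any waiting job and empty the pool and the spare place. Replace $q$ by the next profile in a fixed cyclic order of all $K$ profiles.
3. In both cases, add $(p_k-1)(\mathbf 1[i\equiv k]-\frac1m)$ to each $x_i$.
4. Steps are grouped into *epochs*. An epoch ends as soon as its variation reaches $\tau$. At its start, set $w=-x/\|x\|$, or any unit vector of sum zero if $x=0$.
5. If $\|x\|\ge\gamma$ at the end of an epoch, reset $x$ to 0. The virtual machine finishes its job and then pauses for time $2\gamma$.

Suppose that a completed epoch has fewer than $K$ failures and moves the imbalance from $x$ to $x'$. Applying Lemma 8 between failures gives

$$\langle w,x'-x\rangle=\sum_kw_k(p_k-1)\ge\lambda(\tau-2K\varepsilon)-O(\varepsilon),$$

where the hidden constant does not depend on $\tau$. Fix $\tau=O(\varepsilon)$ so that the right side is at least $\varepsilon$.

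Every epoch has variation at most $\tau+\varepsilon$. By summation by parts, $x$ stays within $\eta=\sqrt m(\tau+2\varepsilon)$ of its value at the start of the epoch. Fix $\gamma=\eta^2/\varepsilon$. Then $\gamma=O(\varepsilon)$ and $\gamma\ge2\eta$. Every epoch starts with $\|x\|<\gamma$, so $\|x\|\le2\gamma$ at all times.

**Lemma 9.** An epoch with fewer than $K$ failures is not followed by a pause.

*Proof.* If $\|x\|<\gamma/2$, then $\|x'\|<\gamma/2+\eta\le\gamma$. Otherwise,

$$\|x'\|^2=\|x\|^2-2\|x\|\langle w,x'-x\rangle+\|x'-x\|^2\le\|x\|^2-\gamma\varepsilon+\eta^2<\gamma^2.\qquad∎$$

**Lemma 10.** Job $J_k$ starts on its real machine by time $t_k+4\gamma$.

*Proof.* Its start time equals $t_j+\sum_{j\le l<k,\ l\equiv k}p_l$ for some $j\le k$ with $j\equiv k\pmod m$. Suppose there are $R$ pauses between steps $j$ and $k$. Then $t_k\ge t_j+\frac1m\sum_{j\le l<k}p_l+2\gamma R$. The difference

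$$\sum_{j\le l<k,\ l\equiv k}p_l-\frac1m\sum_{j\le l<k}p_l$$

is the total that rule 3 adds to coordinate $k\bmod m$ of $x$ in steps $j,\dots,k-1$. Since $\|x\|\le2\gamma$ and there are $R$ resets, it is at most $4\gamma+2\gamma R$. ∎

### 4.3 STAG versus the optimal offline schedule

Fix an optimal schedule OPT. Let $Z(t)$ be the work done by OPT up to time $t$, minus the work done by the virtual machine. If $Z(t)>0$, the virtual machine has work available, so it is either working or pausing.

**Lemma 11.** Suppose that $Z\ge2$ throughout an epoch, and that the total idle time of OPT during the epoch is at most $2m\gamma$. Then the epoch has fewer than $K$ failures.

The proof is in Appendix B. It shows that OPT cannot shift its machines noticeably within one epoch, so a single profile remains usable throughout.

**Proposition 1.** $Z(t)\le2+2m\gamma$ for all $t$.

*Proof.* Outside pauses, $\max(Z,0)$ does not increase. More precisely, while $Z>0$ it decreases at a rate equal to the number of idle machines of OPT. A pause increases $Z$ by at most $2m\gamma$. So it suffices to show that $Z\le2$ whenever a pause begins.

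Consider the first pause that violates this. During the preceding epoch we have $2<Z\le2+2m\gamma$, so OPT idles for at most $2m\gamma$ in it. By Lemmas 11 and 9, this epoch is not followed by a pause, a contradiction. ∎

**Theorem 3.** For every $m\ge2$ there are $\varepsilon_m,A_m>0$ such that, for $1<\Delta\le1+\varepsilon_m$, STAG is

$$\Big(\frac32+\frac3{2m}+A_m(\Delta-1)\Big)\text{-competitive}$$

for total stretch and for total flow time.

*Proof.* Let $T(y)$ and $T^*(y)$ be the first times at which the virtual machine and OPT, respectively, have done $y$ units of work. By time $T^*(y)$, at least $y$ units have been released. By Proposition 1, the virtual machine then lacks at most $2+2m\gamma<3$ units to reach $y$. This work belongs to at most four jobs, so at most four pauses intervene. Therefore

$$T(y)\le T^*(y)+\frac2m+10\gamma.$$

Integrate over $0\le y\le\sum p_j$. With stars denoting values in OPT, we get

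$$\sum_jp_j\Big(t_j+\frac{p_j}{2m}\Big)\le\sum_jp_j\Big(C_j^*-\frac{p_j}2+\frac2m+10\gamma\Big).$$

Lemma 10 gives $C_j\le t_j+p_j+4\gamma$. Since $F_j^*\ge1$,

$$\sum_jp_jF_j\le\sum_jp_j\Big(F_j^*+\frac12+\frac3{2m}+O(\varepsilon)\Big)\le\Big(\frac32+\frac3{2m}+O(\varepsilon)\Big)\sum_jp_jF_j^*.$$

In every schedule, $s_j$ and $F_j$ lie between $p_jF_j/\Delta^2$ and $p_jF_j$. The theorem follows. ∎

## 5 Concluding remarks

The best competitive ratio is nondecreasing in $\Delta$ and equals 1 at $\Delta=1$. For every $m\ge2$, its limit as $\Delta\downarrow1$ lies in $[\frac32-\frac1{2m},\frac32+\frac3{2m}]$, with or without randomization. For deterministic algorithms it is strictly above the left end. In this limit, STAG improves on the bound of [8] for $m\ge3$ and is strictly better than SPT for $m\ge6$.

We have not determined the exact limit for any fixed $m\ge2$. Our constants $A_m$ and $1/\varepsilon_m$ grow with the number of profiles, and we make no claim about running time. It remains open whether the error term in Theorem 3 can be made independent of $m$.

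## A Proof of Lemma 7

We use Hall's theorem [11] in the following form. If integers $N_1,\dots,N_m$ sum to 0 modulo $m$, there is a permutation $a_1,\dots,a_m$ of $0,\dots,m-1$ such that the numbers $N_i+a_i$ are distinct modulo $m$.

**A game on bits.** Suppose that the pool holds bits, inserted by an opponent, and that removing the bit $b$ at step $k$ earns $w_kb$. We show that, from any initial content, the total earnings can be kept at least $-3m\|w\|_\infty$ at all times.

Put $N_k=k+q_k$, so that step $k$ inserts $N_k-N_{k-1}$ bits. The sum of $N_1,\dots,N_m$ is $m^2$. Take $a_k$ from Hall's theorem and extend it periodically.

Treat the initial bits as zeros, which changes the earnings by at most $m\|w\|_\infty$. Let $n_k$ count the ones inserted afterwards, up to step $k$, with $n_k=0$ before the start. At step $k$, remove the bit

$$b_k=\Big\lfloor\frac{n_k+a_k}m\Big\rfloor-\Big\lfloor\frac{n_{k-m}+a_k}m\Big\rfloor.$$

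It is 0 or 1, because $0\le n_k-n_{k-m}\le m$. The number of ones removed up to step $k$ is

$$Y_k=\sum_{i=k-m+1}^k\Big\lfloor\frac{n_i+a_i}m\Big\rfloor.$$

The strategy is legal provided $0\le n_k-Y_k\le q_k$ for all $k$.

If $m$ integers $z_i$ are distinct modulo $m$, then $\sum\lfloor z_i/m\rfloor=\frac1m\sum z_i-\frac{m-1}2$. Since $n_i\le n_k$, applying this to $z_i=n_k+a_i$ gives $Y_k\le n_k$. Since $n_i\ge n_k-N_k+N_i$ and $\sum_{i=k-m+1}^kN_i=mk$, applying it to $z_i=n_k-N_k+N_i+a_i$ gives

$$Y_k\ge n_k-N_k+k=n_k-q_k.$$

So the strategy is legal. Term $i$ of $Y_k$ counts the ones removed at steps congruent to $i$, and it is within 2 of $n_k/m$. As $\sum w_i=0$, the earnings are at least $-2m\|w\|_\infty$ before the correction for the initial bits.

**A rank rule.** Let the opponent also stop the game between any two steps. Let $V_k^t(j)$ be the value of the game after step $k$, when the pool holds $j\in\{0,\dots,q_k\}$ ones and at most $t$ steps remain. Then $V_k^0=0$ and

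$$U_k^t(j)=\max_{b\in\{0,1\},\ 0\le j-b\le q_k}\big(w_kb+V_k^t(j-b)\big),$$

$$V_{k-1}^{t+1}(j)=\min\Big(0,\ \min_{0\le i\le N_k-N_{k-1}}U_k^t(j+i)\Big).$$

Both operations preserve concavity in $j$. The first inserts $w_k$ into the nonincreasing list of successive differences, and the second takes a minimum of concave sequences. The values are nonincreasing in $t$, and the strategy above bounds them from below. So they converge to concave sequences $V_k$, with $-3m\|w\|_\infty\le V_k\le0$, that satisfy the same equations.

Let $h_k$ be the least $j\in\{1,\dots,q_k\}$ with $w_k+V_k(j-1)\ge V_k(j)$, or $q_k+1$ if there is none. By concavity, the maximum defining $U_k(j)$ is attained by $b=\mathbf 1[j\ge h_k]$. This is the $h_k$-th largest bit of the pool. If this rule leaves $j_k$ ones after step $k$, then

$$w_kb_k+V_k(j_k)\ge V_{k-1}(j_{k-1}).$$

Summing over an interval, with its first step bounded separately, gives $\sum w_kb_k\ge-(3m+1)\|w\|_\infty$.

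**Real sizes.** For $\theta\in[1,\Delta)$, replace each size $p$ by the bit $\mathbf 1[p>\theta]$. The $h_k$-th longest job carries the $h_k$-th largest bit for every $\theta$. Hence $\sum w_k\mathbf 1[y_k>\theta]\ge-(3m+1)\|w\|_\infty$. Integrating over $\theta$ proves the lemma. ∎

## B Proof of Lemma 11

Suppose that the epoch has at least $K$ failures. Let the first occur at step $k_0$ and the $K$-th at step $k_1$. Every profile $q$ is current at one of these failures, so it has $W_k<q_k+2$ for some $k\in[k_0,k_1]$. We construct a profile for which this is false.

Since $Z>0$ and an epoch contains no pause, the virtual machine works throughout $[t_{k_0},t_{k_1}]$. Let $p(t)$ be the size of its job at time $t$. Let $p_i^*(t)$ be the size of the job on machine $i$ of OPT, when that machine is busy.

**Step 1: the two schedules run similar sizes.** We claim that

$$\sum_i\int_{t_{k_0}}^{t_{k_1}}\mathbf 1[i\text{ is busy}]\,|p(t)-p_i^*(t)|\,dt=O(\varepsilon),\tag{6}$$

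however long the interval is.

Fix $\theta\in[1,\Delta)$. Call a job *large* if its size exceeds $\theta$, and *small* otherwise. Let $E(t)$ be the work done on large jobs by the virtual machine, minus that done by OPT. Define $E_s(t)$ likewise for small jobs. Then $E+E_s=-Z\le0$. Each of $E$ and $E_s$ changes by at most $\Delta$ during one step.

At most $m$ jobs are waiting at the failure $k_0$. So both quantities are then at least $-m\Delta$, which gives $|E(t_{k_0})|\le m\Delta$.

Split the steps $k_0,\dots,k_1-1$ into *runs*. Each failure is a run by itself. The other runs are the maximal sequences of consecutive regular steps whose jobs have the same type. In a small run $E$ is nonincreasing, and in a large run it is nondecreasing. In both cases, its absolute rate of change is at least the number of machines of OPT running a job of the other type.

Put $\Gamma=(4m+1)\Delta$. Consider the last $3m$ steps of a small run that has at least that many. They draw at least $3m$ jobs, and at least $m+1$ of these draws ask for a longest job. No large job is chosen, and at most $m$ jobs are held after a step. So one of these draws returns a small job. At that moment every large waiting job is in the pool or is the spare, and hence $E\ge-(m+1)\Delta$. The run therefore ends with $E\ge-\Gamma$.

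Symmetrically, a large run of at least $3m$ steps ends with $E_s\ge-\Gamma$, and hence with $E\le\Gamma$. A run of fewer than $3m$ steps changes $E$ by at most $\Gamma$. In all three cases,

$$|E_{\rm end}-E_{\rm start}|\le|E_{\rm start}|-|E_{\rm end}|+2\Gamma.$$

Sum this over the runs. The total machine time during which OPT runs a type different from that on the virtual machine is at most $m\Delta+2\Gamma\cdot(\text{number of runs})$.

The number of runs is at most $2K$ plus the number of type changes between consecutive steps. The integral of the latter over $\theta$ is at most the variation of the epoch, which is at most $\tau+\varepsilon$. Integrating over $\theta\in[1,\Delta)$ proves (6).

**Step 2: OPT is almost periodic.** Let $\psi_i(t)$ be the number of jobs that machine $i$ of OPT has processed by time $t$, with its current job counted fractionally. Its derivative is $1/p_i^*(t)$ when the machine is busy, and 0 otherwise. The integral of $1/p(t)$ over one step is exactly $1/m$. By (6) and the bound on idle time, there are constants $\alpha_i$ and a number $\zeta=O(\varepsilon)$ such that

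$$\big|-\psi_i(t_k)-(\alpha_i-k/m)\big|\le\zeta\qquad(k_0\le k\le k_1).$$

Put $\ell_i=\lfloor m(\alpha_i+\zeta)\rfloor$. Then $-\psi_i(t_k)-(\ell_i-k)/m$ lies in $[-2\zeta,\frac1m)$. So the work remaining at time $t_k$ on the current job of machine $i$ is at least

$$\{-\psi_i(t_k)\}\ge\{(\ell_i-k)/m\}-2\zeta.$$

**Step 3: a profile that does not fail.** Put $R_k=\sum_i\{(\ell_i-k)/m\}$. The total size of the waiting jobs at step $k$ equals $Z(t_k)$ plus the released work that OPT has left. Hence

$$\Delta W_k\ge2+R_k-2m\zeta.$$

For small $\varepsilon$ this gives $W_k-2>R_k-\frac1m$. As $R_k$ is a multiple of $\frac1m$, we obtain $W_k\ge\lceil R_k\rceil+2$ for all $k\in[k_0,k_1]$.

The sequence $R_k$ is $m$-periodic, satisfies $R_k\ge R_{k-1}-1$, and sums to $m(m-1)/2$ over a period. So $\lceil R_k\rceil$ satisfies the same inequality and has at least this sum. Lowering a largest entry of the period by one preserves the inequality. Repeat this until the sum is $m(m-1)/2$. The result is a profile $q$ with $W_k\ge q_k+2$ for all $k\in[k_0,k_1]$, a contradiction. ∎
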